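# SHARP TIME INTEGRABILITY AND UNIQUENESS CLASSES FOR LINEAR PARABOLIC EQUATIONS WITH MEASURABLE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask in which spaces $L^r(0,T;W^{1,p}(\Omega))$ a linear parabolic equation in divergence form with bounded measurable coefficients has at most one solution. The question arises for the adjoint equation of state-constrained control problems. Let the principal matrix be symmetric with eigenvalues in $[\lambda,\Lambda]$, $0<\lambda<\Lambda$, and put $k=(\sqrt\Lambda-\sqrt\lambda)/(\sqrt\Lambda+\sqrt\lambda)$. We prove maximal regularity for data in $L^r(0,T;H^1(\Omega)')$ when $1+k^2<r<1+k^{-2}$, and uniqueness in $L^r(0,T;H^1(\Omega))$ when $r\ge 1+k^2$. Both results extend to abstract variational equations. Both ranges are optimal in every dimension, already for a real scalar coefficient taking two values. For finite $r,p$ and operators without lower order terms, we also determine the spaces in which uniqueness holds for every ellipticity ratio. They are given by $r,p\ge2$ in dimension $n\ge2$, and by $p\ge2$, $1/r+1/p\le1$ in dimension one.

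**Key words.** parabolic equations, measurable coefficients, adjoint state, uniqueness, maximal regularity, convex integration

**AMS subject classifications.** 35K20, 35A02, 35B65, 35K90, 49K20

**1. Introduction.** When a parabolic control problem has pointwise state constraints, its adjoint equation has measures as data and cannot be solved in the energy space. Casas [5] solved it in $L^r(0,T;W^{1,p}(\Omega))$ for all $r,p\in[1,2)$ with $2/r+n/p>n+1$; see also Boccardo and Gallouët [4]. His coefficients are only measurable. In view of an elliptic example of Serrin [20], he selected the adjoint state by an additional transposition identity. This leaves a basic question: for which $r$ and $p$ does the equation itself determine the solution?

For elliptic equations the analogous question has a sharp answer in the plane. Let $k$ be as in the abstract. By the work of Astala [1], Leonetti and Nesi [11], and Petermichl and Volberg [17], a local solution of class $W^{1,1+k}$ belongs to $W^{1,p}$ for every $p<1+1/k$. Faraco [9] and Astala, Faraco, and Székelyhidi [2] showed that these exponents are optimal for scalar coefficients. For $n\geq3$, Prignet [18] adapted Serrin's example to the class that is natural for measure data. That approach is not available for $n\le2$.

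Much less is known for parabolic equations. The theorem of Lions [12] gives well-posedness in $L^2(0,T;H^1)$. Disser, ter Elst, and Rehberg [8] extended it to $L^r(0,T;H^1)$ for $r$ near $2$ by an interpolation argument, which does not identify the admissible interval. Bechtel, Mooney, and Veraar [3] showed that no $r\ne2$ is admissible for all operators. Their examples, which rest on those of Mooney [14], have complex coefficients and require $n\geq2$. For real equations in one space variable, Krylov [10] showed that the $L^p$ theory can fail when $p<3/2$ or $p>3$. Nonuniqueness caused by a rough drift is a different phenomenon; see Moerschell and Sorella [13].

We prove that the exact range of Lions's theorem in the time exponent is
$$1+k^2<r<1+\frac1{k^2},$$
and that uniqueness persists at $r=1+k^2$. These are the planar elliptic exponents with $k$ replaced by $k^2$, but they hold in every dimension and for abstract equations. Below $1+k^2$ we construct nonzero continuous solutions with compact support in space and time. The coefficient is real, scalar, and takes two values. If $n\ge2$ and symmetric matrices are allowed, no finite amount of spatial integrability of the gradient lowers the threshold. To our knowledge, neither the exact interval nor such real examples were known.

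We then find all finite pairs $(r,p)$ for which uniqueness holds regardless of the ellipticity ratio. In particular, the transposition identity of [5] is indispensable in every dimension, including $n=1$ and $n=2$. We do not determine the threshold at a fixed ratio when $p<2$, or when $n=1$ and $p>2$.

The positive results come from an energy inequality with a weight in time and an exact constant. The weights are one-sided versions (see Sawyer [19]) of those of Coifman and Rochberg [7]. The examples are obtained by convex integration with staircase laminates, a method taken from [9] and [2]. Convex integration was applied to parabolic systems by Müller, Rieger, and Šverák [15], and concentration in time was exploited for fluid equations by Cheskidov and Luo [6]. Our staircases alternate oscillations in time and in space, and two of them attain the constant of the energy inequality.

Section 2 fixes the notation. The results on the time exponent are stated in section 3, and those on uniqueness classes in section 4. The weighted inequality is proved in section 5, and the examples are built in section 6. Section 7 completes the proofs.

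**2. Setting of the problem.** Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded connected open set with Lipschitz boundary $\Gamma$. For $0<T<\infty$ put $\Omega_T=\Omega\times(0,T)$ and $\Sigma_T=\Gamma\times(0,T)$. We consider
$$\partial_ty+Ay=f\ \text{ in }\Omega_T,\qquad \partial_{\nu_A}y=0\ \text{ on }\Sigma_T,\qquad y(0)=0, \tag{2.1}$$
where
$$Ay=-\operatorname{div}(a\nabla y+by)+d\cdot\nabla y+cy$$
has real coefficients in $L^\infty(\Omega_T)$. Given $0<\lambda<\Lambda$, we assume
$$\Big|a(x,t)\xi-\frac{\Lambda+\lambda}2\,\xi\Big|\le\frac{\Lambda-\lambda}2\,|\xi|\qquad\forall\xi\in\mathbb R^n,\ \text{a.e. in }\Omega_T. \tag{2.2}$$
For symmetric $a$ this says that the eigenvalues lie in $[\lambda,\Lambda]$. In general it is equivalent to
$$|a\xi|^2+\lambda\Lambda|\xi|^2\le(\lambda+\Lambda)\,a\xi\cdot\xi .$$
Hence every bounded uniformly elliptic matrix satisfies (2.2) for some $\lambda$ and $\Lambda$. We write
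$$K=\sqrt{\Lambda/\lambda},\qquad k=\frac{K-1}{K+1},\qquad \gamma_0=\frac{1-k^2}{1+k^2}=\frac{2K}{K^2+1}.$$
We call $A$ a *two-phase operator* if $b=d=0$, $c=0$, and $a$ is a scalar function with values in $\{\lambda,\Lambda\}$.

DEFINITION 2.1. *A function $y\in L^1(0,T;W^{1,1}(\Omega))$ is a null solution if*
$$\int_{\Omega_T}\big\{-y\,\partial_t\phi+(a\nabla y+by)\cdot\nabla\phi+(d\cdot\nabla y+cy)\phi\big\}\,dx\,dt=0$$
*for every $\phi\in C^1(\bar\Omega_T)$ with $\phi(T)=0$. A space is a uniqueness class for $A$ if it contains no null solution other than zero.*

After the change $t\mapsto T-t$, this is the notion of solution of [5, Definition 6.1] with zero data.

We also use an abstract framework. Let $V\subset H\subset V'$ be real separable Hilbert spaces with continuous dense inclusions, and let $\mathcal J:V\to V'$ be the Riesz map. Let $t\mapsto A(t)\in\mathcal L(V,V')$ be weakly measurable, with
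$$\Big\|A(t)-\frac{\Lambda+\lambda}2\,\mathcal J\Big\|_{\mathcal L(V,V')}\le\frac{\Lambda-\lambda}2\qquad\text{a.e. in }(0,T). \tag{2.3}$$
For symmetric operators this means $\lambda\|v\|_V^2\le\langle A(t)v,v\rangle\le\Lambda\|v\|_V^2$. Condition (2.3) passes to the adjoints. Systems are included, and so are complex spaces, regarded as real ones. We put
$$\mathcal X_r=\{y\in L^r(0,T;V)\cap W^{1,r}(0,T;V'):\ y(0)=0\}.$$
For (2.1) we take $V=H^1(\Omega)$ and $H=L^2(\Omega)$. The null solutions in $L^r(0,T;H^1(\Omega))$ then form the kernel of $\partial_t+A$ in $\mathcal X_r$.

Lions's theorem [12] states that $\partial_t+A:\mathcal X_2\to L^2(0,T;V')$ is an isomorphism, in both settings. By the energy estimate, data in $L^2(0,T;V')+L^1(0,T;H)$ also give a solution in $L^2(0,T;V)\cap C([0,T];H)$.

**3. The critical exponents in time.** Our first result is the following.

THEOREM 3.1. *Assume (2.3).*

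(i) *If $1+k^2<r<1+k^{-2}$, then $\partial_t+A:\mathcal X_r\to L^r(0,T;V')$ is an isomorphism. The norm of its inverse is bounded in terms of $\lambda$, $\Lambda$, and $r$ only.*

(ii) *If $r=1+k^2$, then $\partial_t+A$ is injective on $\mathcal X_r$.*

COROLLARY 3.2. *Assume (2.2). If $1+k^2<r<1+k^{-2}$, then (2.1) has a unique solution in $\mathcal X_r$ for every $f\in L^r(0,T;H^1(\Omega)')$. Moreover, $L^{1+k^2}(0,T;H^1(\Omega))$ is a uniqueness class.*

The exponent $1+k^2$ cannot be lowered.

THEOREM 3.3. *Let $0<\lambda<\Lambda$.*

(i) *For every $n\ge1$ there are a two-phase operator and a nonzero null solution $y\in C_c(\Omega_T)$ such that $y\in L^r(0,T;H^1(\Omega))$ for all $r<1+k^2$.*

(ii) *For every $n\ge2$ there are an operator $A=-\operatorname{div}(a\nabla\,\cdot\,)$, with $a$ symmetric and satisfying (2.2), and a nonzero null solution $y\in C_c(\Omega_T)$ such that $y\in L^r(0,T;W^{1,p}(\Omega))$ for all $r<1+k^2$ and all $p<\infty$.*

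Thus, for $n\ge2$ and $2\le p<\infty$, the space $L^r(0,T;W^{1,p}(\Omega))$ is a uniqueness class for all operators satisfying (2.2) if and only if $r\ge1+k^2$. The interval in Theorem 3.1(i) is also exact.

COROLLARY 3.4. *For every $n\ge1$ and $0<\lambda<\Lambda$ there is a two-phase operator with the following properties.*

(i) *For $1<r<\infty$, the map $\partial_t+A:\mathcal X_r\to L^r(0,T;H^1(\Omega)')$ is an isomorphism if and only if $1+k^2<r<1+k^{-2}$.*

(ii) *For some $f\in C_c^\infty(\Omega_T)$, the energy solution of (2.1) belongs to $L^r(0,T;H^1(\Omega))$ for no $r>1+k^{-2}$.*

*Remark 3.5.* The null solutions have compact support, so they serve equally well for Dirichlet or Robin conditions and for the Cauchy problem in $\mathbb R^n$.

**4. The uniqueness classes.** We now let the spatial exponent vary.

THEOREM 4.1. *Let $n\ge1$ and $0<\lambda<\Lambda$. For each of the following two sets of pairs $(r,p)\in[1,\infty)^2$, there are a two-phase operator and a nonzero null solution $y\in C_c(\Omega_T)$ that belongs to $L^r(0,T;W^{1,p}(\Omega))$ for all pairs in the set:*

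(i) $1/r+1/p>1+1/K$;

(ii) $p<1+k$, *with $r$ arbitrary.*

THEOREM 4.2. *Let $1\le r,p<\infty$. The space $L^r(0,T;W^{1,p}(\Omega))$ is a uniqueness class for every operator $-\operatorname{div}(a\nabla\,\cdot\,)$ with bounded, measurable, uniformly elliptic $a$ if and only if*
$$\begin{cases}p\ge2\ \text{ and }\ r\ge2&\text{when }n\ge2,\\[2pt] p\ge2\ \text{ and }\ \dfrac1r+\dfrac1p\le1&\text{when }n=1.\end{cases}$$

We apply these results to the adjoint equation.

*Example 4.3.* Let $r,p\in[1,2)$ satisfy $2/r+n/p>n+1$. Then $1/r+1/p>5/4$ if $n=1$, and $1/r+1/p>3/2$ if $n\ge2$. Take $\Lambda/\lambda\ge16$ in the first case and $\Lambda/\lambda\ge4$ in the second. Theorem 4.1(i) gives one nonzero null solution that lies in all these spaces at once. Therefore the uniqueness statement of [5, Theorem 6.3] fails in every dimension if the transposition identity [5, (6.6)] is omitted.

*Example 4.4.* The additional solutions can affect Pontryagin's principle. Let $\Omega=(0,1)$, $T=2$, $\lambda=1/4$, and $\Lambda=4$. In section 7 we obtain a two-phase coefficient $a$ and a continuous null solution $y$, in all the spaces of Example 4.3, with $y(0,t)=y(1,t)=t$.

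Put $\tilde a(x,t)=a(x,2-t)$. Minimize $\int_{\Sigma_T}u$ over $0\le u\le1$, where the state solves $z_t=(\tilde az_x)_x$ with conormal derivative $u$. The only optimal control is $u=0$. However, $\varphi(x,t)=-y(x,2-t)$ solves the adjoint equation in the sense of [5, Definition 6.1]. With this $\varphi$ the Hamiltonian on $\Sigma_T$ is $(1+\varphi)u=(t-1)u$, which is minimized by $u=\chi_{\{t<1\}}$. So, without the transposition identity, the qualified principle is not sufficient for optimality even in a linear problem.

*Remark 4.5.* Let $n=1$ and let $y$ be given by Theorem 4.1(ii). Its primitive $v$ in $x$ has compact support and satisfies $v_t=av_{xx}$, with $v_t,v_{xx}\in L^p$ for $p<1+k$. Also, $y_x(x,T-t)$ annihilates the range of $\partial_t-a(x,T-t)\partial_x^2$ in $L^p$ for $p>1+1/k$. Letting $k\to1$, we see that the failure of unique solvability found in [10] occurs for every $p\neq2$.

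**5. A weighted energy inequality.** For $0\le f\in L^1(0,T)$ we use the one-sided maximal function
$$Mf(t)=\sup_{0\le s<t}\frac1{t-s}\int_s^tf .$$
We have $f\le Mf<\infty$ a.e., and $M$ is bounded on $L^q$ for $q>1$, with a bound independent of $T$.

We recall the rising sun lemma of F. Riesz: *if $Mf(t)\le\alpha$, then $\{Mf>\alpha\}\cap(0,t)$ is a union of disjoint open intervals, on each of which $f$ has mean $\alpha$.* Indeed, this is the set where $\int_0^sf-\alpha s$ exceeds its running minimum.

Let $0<\gamma<1$. We say that $w\in L^1(0,T)$ is a *$\gamma$-weight* if it is bounded below by a positive constant and
$$(1-\gamma)Mw\le w\quad\text{a.e.} \tag{5.1}$$

LEMMA 5.1. *If $0\le f\in L^1(0,T)$ and $\varepsilon>0$, then $\varepsilon+(Mf)^\gamma$ is a $\gamma$-weight.*

*Proof.* Fix $s<t$ and $\alpha>Mf(t)$, and put $E=\{Mf>\alpha\}$. If $s\in E$, let $s'$ be the left endpoint of its component. Otherwise let $s'=s$. The rising sun lemma gives
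$$\frac{|E\cap(s,t)|}{t-s}\le\frac{|E\cap(s',t)|}{t-s'}\le\frac1{\alpha(t-s')}\int_{s'}^tf\le\frac{Mf(t)}\alpha .$$
Hence
$$\frac1{t-s}\int_s^t(Mf)^\gamma\le Mf(t)^\gamma+Mf(t)\int_{Mf(t)}^\infty\gamma\alpha^{\gamma-2}\,d\alpha=\frac{Mf(t)^\gamma}{1-\gamma}.$$
The function $(Mf)^\gamma$ is integrable because $Mf$ belongs to weak $L^1$. Adding a positive constant preserves (5.1). $\square$

The exact constant comes from the next lemma. Its proof uses the level function construction of Halperin and an identity of Azéma–Yor type.

LEMMA 5.2. *Let $w$ be a $\gamma$-weight and $I\subset[0,T]$ an interval. There is a bounded nonincreasing function $\beta\ge0$ on $I$ such that*
$$\int_I\frac{(1-\beta w)^2}w\le\gamma^2\int_I\frac1w. \tag{5.2}$$

*Proof.* Let $F$ be a primitive of $w$, and let $F_0$ be its greatest convex minorant on $\bar I$. The function $m=F_0'$ is nondecreasing and bounded below by $\operatorname{ess\,inf}w$. We take $\beta=1/m$.

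On the set $\{F=F_0\}$ we have $m=w$ a.e., and the integrand on the left of (5.2) vanishes. So it suffices to prove (5.2) on each component $J=(t_1,t_2)$ of $\{F>F_0\}$.

On $J$ the function $m$ is constant and equals the mean of $w$. For $t\in J$, the mean of $w$ is larger than $m$ on $(t_1,t)$ and smaller than $m$ on $(t,t_2)$. Put
$$N(t)=\sup_{t_1\le s<t}\frac1{t-s}\int_s^tw .$$
Then $N\ge m$ in $J$ and $N(t_2)=m$. By (5.1), $1-\gamma\le w/N\le1$ a.e. The rising sun lemma on $J$ gives
$$\int_{J\cap\{N>\alpha\}}(w-\alpha)\,dt=0\qquad\forall\alpha>m.$$
Multiplying by $2\alpha^{-3}$ and integrating over $(m,\infty)$, we get
$$\int_J\Big\{w\Big(\frac1{m^2}-\frac1{N^2}\Big)-2\Big(\frac1m-\frac1N\Big)\Big\}\,dt=0 .$$
Since $\int_Jw=m|J|$, it follows that
$$\frac{|J|}m=\int_J\Big(\frac2N-\frac w{N^2}\Big)=\int_J\frac{1-(1-w/N)^2}w\ge(1-\gamma^2)\int_J\frac1w .$$
Therefore
$$\int_J\frac{(1-w/m)^2}w=\int_J\frac1w-\frac{|J|}m\le\gamma^2\int_J\frac1w.\qquad\square$$

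LEMMA 5.3. *Let $w$ be a $\gamma$-weight, $\ell>0$, and $\phi\in W^{1,1}(0,T)$ with $\phi(0)=0$. Then*
$$\int_0^T\Big\{\gamma\Big(\ell\phi^2+\frac{\phi'^2}\ell\Big)+2\phi\phi'\Big\}\frac{dt}w\ge0. \tag{5.3}$$

*Proof.* We may assume $\int\phi'^2/w<\infty$. Let $s>0$ and let $I$ be a component of $\{\phi^2>s\}$. The function $\psi=\log(\phi^2/s)$ is nonnegative on $I$ and vanishes at its left endpoint.

Take $\beta$ from Lemma 5.2. It is a positive superposition of characteristic functions of initial segments of $I$. Hence $\int_I\beta\psi'\ge0$, and
$$-\int_I\frac{\psi'}w\le-\int_I\frac{(1-\beta w)\psi'}w\le\gamma\Big(\int_I\frac1w\Big)^{1/2}\Big(\int_I\frac{\psi'^2}w\Big)^{1/2}\le\gamma\int_I\Big(\ell+\frac{\psi'^2}{4\ell}\Big)\frac1w .$$
We substitute $\psi'=2\phi'/\phi$ and add over the components:
$$\int_{\{\phi^2>s\}}\Big\{\gamma\Big(\ell+\frac{\phi'^2}{\ell\phi^2}\Big)+\frac{2\phi'}\phi\Big\}\frac{dt}w\ge0 .$$
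Integration over $s\in(0,\infty)$ multiplies the integrand by $\phi^2$ and gives (5.3). $\square$

By the spectral theorem there are a $\sigma$-finite measure space $(X,\mathfrak m)$ and a function $\ell:X\to(0,\infty)$ with which we can identify, isometrically,
$$H=L^2(\mathfrak m),\qquad V=L^2(\ell\,\mathfrak m),\qquad V'=L^2(\ell^{-1}\mathfrak m).$$
If $y\in\mathcal X_1$, then $y(\cdot,\omega)$ belongs to $W^{1,1}(0,T)$ and vanishes at $0$ for almost every $\omega\in X$. Let $D_w(\omega)$ be the left-hand side of (5.3) for $\phi=y(\cdot,\omega)$ and $\ell=\ell(\omega)$. Fubini's theorem now gives the inequality we need.

PROPOSITION 5.4. *Let $y\in\mathcal X_1$ and $g=(\|y\|_V^2+\|y'\|_{V'}^2)^{1/2}$. If $w$ is a $\gamma$-weight and $\int_0^Tg^2/w<\infty$, then $D_w\ge0$ a.e. and*
$$\int_0^T\big\{\gamma g^2+2\langle y',y\rangle\big\}\frac{dt}w=\int_XD_w\,d\mathfrak m\ge0. \tag{5.4}$$

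**6. Construction of null solutions.** Rescaling time, we assume in this section that $\lambda=1/K$ and $\Lambda=K$. Let $Q=O\times(t_1,t_2)$ be a bounded open cylinder, and let $\|\cdot\|_{r,p}$ be the norm of $L^r(t_1,t_2;L^p(O))$. We introduce the vector space
$$\mathcal W=\{(y,\eta)\in C_c^\infty(Q)\times C_c^\infty(Q)^n:\ \partial_ty=\operatorname{div}\eta\}.$$
A point $P=(\xi,\eta)\in\mathbb R^{2n}$ represents a gradient and a flux. We want to force it into one of the cones
$$\mathcal C_0=\{\eta=K\xi\}\cup\{\eta=\xi/K\},\qquad \mathcal C_1=\{|\eta-\xi|\le k|\eta+\xi|\}.$$
Note that $(\xi,\eta)\in\mathcal C_1$ if and only if $\eta$ lies in the closed ball with diameter $[\xi/K,K\xi]$. We treat four cases together.

| Case | Dimension | Cone $\mathcal C$ | Admissible pairs $(r,p)\in[1,\infty)^2$ | $\theta$ |
|---|---|---|---|---|
| (a) | $n\ge1$ | $\mathcal C_0$ | $p=2,\ r<1+k^2$ | $r$ |
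| (b) | $n\ge2$ | $\mathcal C_1$ | $r<1+k^2$ | $r$ |
| (c) | $n\ge1$ | $\mathcal C_0$ | $1/r+1/p>1+1/K$ | $r$ |
| (d) | $n\ge1$ | $\mathcal C_0$ | $p<1+k$ | $p$ |

The *defect* of a point is
$$\rho(\xi,\eta)=\min\{|\eta-\eta'|:(\xi,\eta')\in\mathcal C\}.$$
This is a Lipschitz function that vanishes exactly on $\mathcal C$. The aim of the section is the following theorem.

THEOREM 6.1. *Let $W^0\in L^\infty(Q)^{2n}$ and $\varepsilon>0$. In each of the cases (a)–(d) there is a sequence $(y_m,\eta_m)\in\mathcal W$ such that $|y_m|\le\varepsilon$, the functions $y_m$ converge uniformly, and $W^0+(\nabla y_m,\eta_m)$ converges in every admissible norm to a field with values in $\mathcal C$ a.e.*

A *splitting* of $P$ is a convex combination $P=(1-\pi)P'+\pi P''$ such that the difference $P'-P''=(\xi,\zeta)$ satisfies $\xi\cdot\zeta=0$. It is a *flux splitting* if $\xi=0$. The trivial splitting $P'=P''=P$ is allowed.

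Let $P_0:Q\to\mathbb R^{2n}$ be a simple function and $\mathbb T=\mathbb R/\mathbb Z$. We define functions $P_i(x,t,\vartheta_1,\dots,\vartheta_i)$ on $Q\times\mathbb T^i$ inductively. Suppose that $P_{i-1}$ is constant on each cell of a finite partition into sets $E\times I_1\times\dots\times I_{i-1}$, with $E$ measurable and the $I_j$ intervals. On each cell choose a splitting of the value of $P_{i-1}$. Set $P_i=P''$ for $\vartheta_i\in[0,\pi)$ and $P_i=P'$ otherwise. We call $P=P_l$ a *lamination of $P_0$ of length $l$*.

A variable $\vartheta_i$ may be declared *temporal* if all the splittings at step $i$ are flux splittings. The remaining variables are *spatial*. We extend $\|\cdot\|_{r,p}$ to functions on $Q\times\mathbb T^l$ by integrating the spatial variables together with $x$, and the temporal ones together with $t$.

LEMMA 6.2. *Let $P$ be a lamination of $P_0$, let $R:Q\to\mathbb R^{2n}$ be simple, and let $\varepsilon>0$. Given finitely many norms $\|\cdot\|=\|\cdot\|_{r,p}$ with $r,p<\infty$, there is $(y,\eta)\in\mathcal W$ such that $|y|\le\varepsilon$ and, for each of these norms,*
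$$\|P_0+(\nabla y,\eta)-R\|\le\|P-R\|+\varepsilon,\qquad \|\rho(P_0+(\nabla y,\eta))\|\le\|\rho(P)\|+\varepsilon .$$

*Proof.* We use induction on $l$, the case $l=0$ being trivial. On each cell $E$ of the first step we have $P_1-P_0=h(\vartheta_1)(\xi,\zeta)$, where $h$ is a step function of mean zero and $\xi\cdot\zeta=0$. On $E$ define the phase
$$\Theta_N=\begin{cases}Nt&\text{if $\vartheta_1$ is temporal},\\ N\xi\cdot x&\text{if $\vartheta_1$ is spatial and }\xi\ne0,\\ Nt+N^{1/4}x_1&\text{if $\vartheta_1$ is spatial and }\xi=0.\end{cases}$$
Substituting $\vartheta_1=\Theta_N$ in $P_1$ and $P$, we get a simple function $P_1^N$ and a lamination $P^N$ of it, of length $l-1$.

*Step 1. The norms converge.* We claim that
$$\|P^N-R\|\to\|P-R\|,\qquad\|\rho(P^N)\|\to\|\rho(P)\| . \tag{6.1}$$
Suppose that $\vartheta_1$ is spatial. For each fixed $t$ and each interval $I\subset\mathbb T$, the function $\chi_I(\Theta_N)$ converges weakly* in $x$ to $|I|$. Hence the inner integrals converge, and (6.1) follows by bounded convergence. Suppose that $\vartheta_1$ is temporal. After integrating all variables other than $t$ and $\vartheta_1$, we are left with a finite sum $\sum_jf_j(t)\chi_{I_j}(\vartheta_1)$. We then use the weak* convergence of $\chi_{I_j}(Nt)$.

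*Step 2. The first oscillation is almost in $\mathcal W$.* Let $\chi\in C_c^\infty(Q)$, and let $h=h_2''$ with $h_2$ smooth and periodic. If $\xi=0$, put
$$Z=N^{-1}\chi\,h_2'(\Theta_N)\,\zeta,\qquad y=\operatorname{div}Z,\qquad\eta=\partial_tZ .$$
If $\xi\ne0$, put
$$Z=\frac{\chi\,h_2(\Theta_N)}{N^2|\xi|^2}\,\xi,\qquad \psi=\frac{\chi\,h_2'(\Theta_N)}{N|\xi|^2},$$
$$y=\operatorname{div}Z,\qquad\eta=\partial_tZ+(\xi\cdot\nabla\psi)\zeta-(\zeta\cdot\nabla\psi)\xi .$$
In both cases $(y,\eta)\in\mathcal W$. As $N\to\infty$ we have, uniformly,
$$y\to0,\qquad(\nabla y,\eta)-\chi\,h(\Theta_N)(\xi,\zeta)\to0 .$$
Now approximate $\chi_E$ and the original step function $h$ by smooth ones in $L^q$, with $q$ finite and larger than all the exponents involved. Add over the cells. For any $\varepsilon'>0$ and all large $N$, we obtain an element of $\mathcal W$ with $|y|\le\varepsilon'$ and
$$\|(\nabla y,\eta)-(P_1^N-P_0)\|\le\varepsilon' .$$

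*Step 3.* Fix $\varepsilon'$ small and $N$ large. Apply the induction hypothesis to $P^N$, and add the resulting element of $\mathcal W$ to that of Step 2. The conclusion follows from (6.1) and the Lipschitz continuity of $\rho$. $\square$

The critical exponents enter through the following algebraic lemma.

LEMMA 6.3. *In each of the cases (a)–(d) there is a set $\mathcal S\subset\mathbb R^{2n}$ with these properties.*

(S1) *Every $B\in\mathbb R^{2n}$ is carried by two successive splittings into points of $\mathcal S$ of norm at most $C|B|$.*

(S2) *For $P\in\mathcal S$ and $0<h\le k^2$ there are a flux splitting and a splitting*
$$P=\frac h{1+h}\,G+\frac1{1+h}\,P',\qquad P'=(1-\pi)P^++\pi P^-,$$
*with $G\in\mathcal C$ and $P^\pm\in\mathcal S$.*

(S3) *For each admissible $(r,p)$ there are $\sigma>0$, with $\theta\sigma<p$, and a function $\Phi$ on $\mathcal S$, comparable to $|P|^p$, such that*
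$$(1-\pi)\Phi(P^+)+\pi\Phi(P^-)\le(1+\sigma h+Ch^2)\,\Phi(P).$$

*The splittings do not depend on $(r,p)$.*

*Proof. Step 1. Reaching two subspaces.* Let $s_1<0<s_2$. We claim that one splitting carries any $B$ into $\{\eta=s_1\xi\}\cup\{\eta=s_2\xi\}$, with norms at most $C|B|$.

Write $B=(\xi',s_1\xi')+(\xi'',s_2\xi'')$. We may assume $\xi',\xi''\ne0$. For $0<\pi<1$ put $\xi_1=\xi'/\pi$ and $\xi_2=\xi''/(1-\pi)$. Then $B=\pi(\xi_1,s_1\xi_1)+(1-\pi)(\xi_2,s_2\xi_2)$. This is a splitting when
$$s_1|\xi_1|^2-(s_1+s_2)\,\xi_1\cdot\xi_2+s_2|\xi_2|^2=0 .$$
The left-hand side is negative for $\pi$ near $0$ and positive for $\pi$ near $1$, so it has a zero. At a zero, $|\xi_1|$ and $|\xi_2|$ are comparable. Hence both are bounded by $C(\pi|\xi_1|+(1-\pi)|\xi_2|)\le C|B|$.

*Step 2. Cases (a), (c), and (d).* We take $\mathcal S=\{\eta=s_1\xi\}\cup\{\eta=s_2\xi\}$, with $s_1<0$ and $s_2\ge K$ to be chosen. Step 1 gives (S1). Put $a_1=1/K$, $a_2=K$, and, for $\{i,j\}=\{1,2\}$,
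$$\mu_i=1-\frac{a_i}{s_i}\ge0,\qquad \nu_i=\frac{\mu_is_j}{s_j-s_i}\in[0,\mu_i].$$
For $P=(\xi,s_i\xi)$ let $\eta'=(1+h\mu_i)s_i\xi$, and set
$$G=(\xi,a_i\xi),\quad P'=(\xi,\eta'),\quad P^+=\Big(\frac{\eta'}{s_i},\eta'\Big),\quad P^-=\Big(\frac{\eta'}{s_j},\eta'\Big),\quad\pi=\frac{h\nu_i}{1+h\mu_i}.$$
Direct substitution gives (S2). Let $\Phi=\omega_i|\eta|^p$ on $\{\eta=s_i\xi\}$, where $\omega_1,\omega_2>0$. The left-hand side in (S3) equals $\Phi(P)$ times
$$(1+h\mu_i)^p\Big(1-\pi+\pi\frac{\omega_j}{\omega_i}\Big)=1+h\sigma_i+O(h^2),\qquad \sigma_i=p\mu_i-\nu_i+\nu_i\frac{\omega_j}{\omega_i}.$$

In case (a) choose
$$s_1=-\frac{K^2+1}{K(K-1)},\qquad s_2=\frac{K^2+1}{K-1},\qquad\omega_1=K^2,\qquad\omega_2=1 .$$
Then
$$(\mu_1,\mu_2,\nu_1,\nu_2)=\frac{(K^2+K,\ K+1,\ K^2,\ 1)}{K^2+1}.$$
With $p=2$ we find
$$\sigma_1=\sigma_2=\frac{(K+1)^2}{K^2+1}=\frac2{1+k^2}.$$
With this value of $\sigma$, the condition $r\sigma<2$ is exactly $r<1+k^2$.

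In cases (c) and (d) choose $s_1=-1$, $s_2=K$, and $\omega_1=1$. Then $\mu_1=1+1/K$, $\nu_1=1$, and $\mu_2=\nu_2=0$. We may therefore take
$$\sigma=p(1+1/K)-1+\omega_2 .$$
For small $\omega_2$ we have $\theta\sigma<p$ provided that $1/\theta+1/p>1+1/K$. For $\theta=r$ this is the condition of case (c). For $\theta=p$ it reads $p<2K/(K+1)=1+k$.

*Step 3. Case (b).* Let $\mathcal S=\mathcal S_0\cup\{\eta=K\xi\}$, where
$$\mathcal S_0=\{(\xi,-\xi+\zeta):\ \zeta\cdot\xi=0,\ |\zeta|=|\xi|/k\}.$$
Apply Step 1 with $s_1=-1$ and $s_2=K$. Since $n\ge2$, a point $(\xi,-\xi)$ then splits into two points $(\xi,-\xi\pm\zeta)$ of $\mathcal S_0$. This proves (S1).

We take $\Phi=|\eta|^p$ and use trivial splittings on $\{\eta=K\xi\}$. Given $P=(\xi,\eta)\in\mathcal S_0$, identify a plane containing $\xi$ and $\eta$ isometrically with $\mathbb C$, so that $\eta=z\xi$ with $z=-1+i/k$. Put
$$q=\frac{1-ik}{1-h-ik},\qquad \alpha=z\Big(1-\frac{q-1}h\Big)=\frac{1+h+i(k-h/k)}{1-h-ik},$$
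and
$$G=(\xi,\alpha\xi),\quad P'=(\xi,q\eta),\quad P^+=(q\eta/z,\ q\eta),\quad P^-=(q\eta/\bar z,\ q\eta),\quad\pi=h/2 .$$
Both $P^\pm$ belong to $\mathcal S_0$. The first identity in (S2) follows from the definition of $\alpha$. The second follows from $1-z/\bar z=2/(1-ik)$.

The condition $G\in\mathcal C_1$ follows from $|\alpha-1|\le k|\alpha+1|$, that is, from
$$4h^2+(2k-h/k)^2\le4k^2+h^2 .$$
This reduces to $h(3+k^{-2})\le4$, which holds for $h\le k^2$. Finally, $|q|=1+h/(1+k^2)+O(h^2)$. So (S3) holds with $\sigma=p/(1+k^2)$. $\square$

PROPOSITION 6.4. *Let $W\in L^\infty(Q)^{2n}$ and $0<\delta<1$. There are $(y_J,\eta_J)\in\mathcal W$, with $y_J\to0$ uniformly, such that $W_J=W+(\nabla y_J,\eta_J)$ satisfies*
$$\|\rho(W_J)\|\to0,\qquad\limsup_{J\to\infty}\|W_J-W\|\le C\big(\delta^{1/\theta}\|W\|+\delta^{-1}\|\rho(W)\|\big) \tag{6.2}$$
*in every admissible norm with rational exponents. The constant depends on the norm, but not on $W$ or $\delta$.*

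*Proof.* Fix an integer $j_0\ge k^{-2}$ and let $J>j_0$. Take a simple function $P_0$ with $\|P_0-W\|_\infty\le1/J$. We laminate it as follows.

1. Perform the flux splitting $P_0=(1-\delta)G_0+\delta B_0$, where $G_0\in\mathcal C$ and $|P_0-G_0|=\rho(P_0)$. Thus $|B_0|\le|P_0|+\rho(P_0)/\delta$.
2. Carry $B_0$ into $\mathcal S$ by (S1).
3. For $j=j_0,\dots,J-1$, apply (S2) with $h=1/j$.

A branch that arrives at $G_0$, or at one of the points $G$, *stops*: all its later splittings are trivial. The variables that decide whether a branch stops will be called *clocks*. We declare the clocks temporal in cases (a)–(c) and spatial in case (d). All other variables are spatial. Let $P$ be the resulting lamination.

The step at which a branch stops depends only on the clocks. The sets of clock values for which it stops at $G_0$, stops at step $j$, or never stops have measures
$$1-\delta,\qquad\frac{\delta j_0}{j(j+1)},\qquad\frac{\delta j_0}J,$$
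respectively.

Fix $(x,t)$ and clock values that stop at step $j$. In (S2) we have $|G|\le C|P|$, because $G\in\mathcal C$ has the same gradient component as $P$. By (S1) and (S3), the mean of $|P|^p$ over the variables that are not clocks is at most
$$C|B_0|^p\prod_{i=j_0}^{j-1}\Big(1+\frac\sigma i+\frac C{i^2}\Big)\le Cj^\sigma|B_0|^p .$$
The same bound, with $j=J$, holds if the branch never stops.

Put $\kappa=\theta\sigma/p<1$. The clocks are integrated with exponent $\theta$. Therefore
$$\|P-P_0\|\le\|\rho(P_0)\|+\delta^{1/\theta}\|P_0\|+C\delta^{1/\theta}\Big(\sum_{j\ge j_0}j^{\kappa-2}+J^{\kappa-1}\Big)^{1/\theta}\|B_0\|$$
and
$$\|\rho(P)\|\le CJ^{(\kappa-1)/\theta}\|B_0\| .$$
Enumerate the admissible norms with rational exponents. Apply Lemma 6.2 to the first $J$ of them, with $R=P_0$ and $\varepsilon=1/J$. This gives (6.2). $\square$

*Proof of Theorem 6.1.* Denote the norms just enumerated by $\|\cdot\|_{(1)},\|\cdot\|_{(2)},\dots$. Every admissible norm is dominated by a multiple of one of them. Say that a bounded field $W$ is *$m$-good* if, for some $\delta$, the right-hand side of the second relation in (6.2) is less than $2^{-m}$ for the first $m$ norms. Every bounded field is $0$-good.

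A sequence $W_J$ from Proposition 6.4 is bounded in each norm, and its defects tend to zero. Hence, for each $m$, the field $W_J$ is $m$-good for all large $J$.

Suppose that $W^m$ is $m$-good. Apply the proposition with the corresponding $\delta$, and let $W^{m+1}=W^m+(\nabla z_m,\zeta_m)$ be a sufficiently late term of the sequence. Then $(z_m,\zeta_m)\in\mathcal W$, the field $W^{m+1}$ is $(m+1)$-good, and
$$|z_m|\le\varepsilon2^{-m-1},\qquad\|\rho(W^{m+1})\|_{(1)}\le2^{-m},\qquad\|W^{m+1}-W^m\|_{(i)}\le2^{-m}\quad(i\le m).$$
The partial sums of $\sum_m(z_m,\zeta_m)$ have the required properties. $\square$

**7. Proof of the main results.**

*Proof of Theorem 3.1.* Multiplying the norm of $V$ by a constant, we may assume $\lambda=1/K$ and $\Lambda=K$. Squaring (2.3) then gives
$$\gamma_0\big(\|v\|_V^2+\|A(t)v\|_{V'}^2\big)\le2\langle A(t)v,v\rangle\qquad\forall v\in V.$$
Let $y\in\mathcal X_r$ and $f=y'+Ay$, and define $g$ as in Proposition 5.4. Since $\|A(t)\|\le K$, we obtain
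$$\gamma_0g^2+2\langle y',y\rangle\le(K+3)\,g\,\|f\|_{V'}\qquad\text{a.e. in }(0,T). \tag{7.1}$$

*Step 1. Uniqueness at the endpoint.* Let $r=1+k^2=2/(1+\gamma_0)$ and $f=0$. By Lemma 5.1, the functions
$$w_j=1+j^{-1}\big(M(g^r)\big)^{\gamma_0}$$
are $\gamma_0$-weights. Moreover, $g^2/w_j\le jg^{2-r\gamma_0}=jg^r$ is integrable. From (5.4) and (7.1) we conclude that $D_{w_j}=0$ a.e. in $X$, for every $j$.

As $j\to\infty$, the functions $1/w_j$ increase to $1$ a.e. We pass to the limit by monotone and dominated convergence. For almost every $\omega$, the function $\phi=y(\cdot,\omega)$ satisfies
$$\gamma_0\int_0^T\Big(\ell\phi^2+\frac{\phi'^2}\ell\Big)dt+\phi(T)^2=0 .$$
Hence $y=0$, which proves (ii).

*Step 2. The range $1+k^2<r<2$.* Here $(2-r)/r<\gamma_0$, so we can choose $\gamma$ strictly between these two numbers. Let
$$w=\varepsilon+\big(M(g^{(2-r)/\gamma})\big)^\gamma .$$
This is a $\gamma$-weight with $w\ge g^{2-r}$. Since $r\gamma/(2-r)>1$, the maximal theorem gives
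$$\|w-\varepsilon\|_{L^{r/(2-r)}}\le C\|g\|_{L^r}^{2-r}.$$
By (5.4) and (7.1),
$$(\gamma_0-\gamma)\int_0^T\frac{g^2}w\le(K+3)\int_0^Tg^{r-1}\|f\|_{V'}\le(K+3)\,\|g\|_{L^r}^{r-1}\|f\|_{L^r(V')}.$$
Hölder's inequality gives $\|g\|_{L^r}^2\le\|w\|_{L^{r/(2-r)}}\int_0^Tg^2/w$. Combining these estimates and letting $\varepsilon\to0$, we get
$$\|g\|_{L^r}\le C\|f\|_{L^r(V')}. \tag{7.2}$$
So $\partial_t+A$ is injective and has closed range. By Lions's theorem the range contains the dense subspace $L^2(0,T;V')$. Thus the map is an isomorphism.

*Step 3. The range $2\le r<1+k^{-2}$.* The case $r=2$ is Lions's theorem. If $r>2$, the conjugate exponent satisfies $1+k^2<r'<2$. Given $f\in L^r(0,T;V')$, let $y\in\mathcal X_2$ be the corresponding solution. For $\psi\in L^2(0,T;V')$, let $\varphi$ be the energy solution of
$$-\varphi'+A(t)^*\varphi=\psi,\qquad\varphi(T)=0 .$$
Estimate (7.2) applies to $\varphi$ after reversing time. Hence
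$$\Big|\int_0^T\langle\psi,y\rangle\Big|=\Big|\int_0^T\langle f,\varphi\rangle\Big|\le C\|f\|_{L^r(V')}\|\psi\|_{L^{r'}(V')} .$$
Therefore $\|y\|_{L^r(V)}\le C\|f\|_{L^r(V')}$, and the equation gives the bound for $y'$. Uniqueness follows from $\mathcal X_r\subset\mathcal X_2$. $\square$

*Proof of Corollary 3.2.* Give $H^1(\Omega)$ the norm $(\|\nabla v\|_{L^2}^2+R^2\|v\|_{L^2}^2)^{1/2}$. Multiplying $y$ by $e^{-\lambda R^2t}$ replaces $A$ by $A+\lambda R^2$. The operator $-\operatorname{div}(a\nabla\,\cdot\,)+\lambda R^2$ satisfies (2.3). The terms containing $b$, $c$, and $d$ have norm $O(1/R)$ in $\mathcal L(V,V')$. So $A+\lambda R^2$ satisfies (2.3) with constants that tend to $\lambda$ and $\Lambda$ as $R\to\infty$. The first assertion now follows from Theorem 3.1(i).

Let $y\in\mathcal X_r$ be a null solution, with $r=1+k^2$. From $\|y\|_H^2\le\|y\|_V\|y\|_{V'}$ we get $y\in L^2(0,T;H)$. Hence the lower order terms of $Ay$ belong to $L^2(0,T;V')+L^r(0,T;H)$. Regard them as data for the principal part. The resulting problem has a solution in $L^2(0,T;V)\cap\mathcal X_r$. By Theorem 3.1(ii), applied to the principal part as above, this solution is $y$. Thus $y\in\mathcal X_2$, and $y=0$ by Lions's theorem. $\square$

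*Proof of Theorems 3.3 and 4.1.* Let $Q$ be a cylinder with closure in $\Omega_T$. Choose $Z\in C_c^\infty(Q)^n$ such that $y^0=\operatorname{div}Z\not\equiv0$. Apply Theorem 6.1 with $W^0=(\nabla y^0,\partial_tZ)$ and $\varepsilon<\|y^0\|_\infty$. Put
$$y=y^0+\lim y_m,\qquad\eta=\partial_tZ+\lim\eta_m,$$
extended by zero. Then $y$ is continuous and nonzero, $\partial_ty=\operatorname{div}\eta$ in $\mathbb R^{n+1}$, and $(\nabla y,\eta)\in\mathcal C$ a.e. All admissible norms of $\nabla y$ are finite.

If $\mathcal C=\mathcal C_0$, then $\eta=a\nabla y$ for a measurable $a$ with values in $\{\lambda,\Lambda\}$.

If $\mathcal C=\mathcal C_1$, put $\zeta=\eta-\frac{\Lambda+\lambda}2\nabla y$, so that $|\zeta|\le\frac{\Lambda-\lambda}2|\nabla y|$. Where $\zeta=0$ let $a=\frac{\Lambda+\lambda}2I$. Elsewhere let
$$a=\frac{\Lambda+\lambda}2\,I+\frac{|\zeta|}{|\nabla y|}\,\mathcal R .$$
Here $\mathcal R$ is the reflection that exchanges $\nabla y/|\nabla y|$ and $\zeta/|\zeta|$, or the identity if they coincide. This matrix is measurable and symmetric, it satisfies (2.2), and $\eta=a\nabla y$.

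In either case $y$ is a null solution. Cases (a) and (b) give Theorem 3.3. Cases (c) and (d) give Theorem 4.1. $\square$

For Example 4.4 we use case (c) in the same way, with $Q=\Omega_T$ and the initial pair
$$y^0=t\cos2\pi x,\qquad\eta^0=(2\pi)^{-1}\sin2\pi x .$$
This pair satisfies $\partial_ty^0=\partial_x\eta^0$, $y^0(\cdot,0)=0$, and $\eta^0=0$ on $\Sigma_T$. Adding elements of $\mathcal W$ preserves both the weak formulation and the boundary values of $y^0$, and so does the passage to the limit.

*Proof of Corollary 3.4.* Take two disjoint cylinders with closures in $\Omega_T$. Perform the construction of Theorem 3.3(i) in the first, and its time reversal in the second. We obtain one two-phase operator and nonzero functions $y,\varphi\in C_c(\Omega_T)$ with
$$\partial_ty+Ay=0,\qquad-\partial_t\varphi+A\varphi=0 .$$
Both belong to $\mathcal X_r$ for all $r<1+k^2$. In particular, $\partial_t+A$ is not injective for these $r$.

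Choose $f\in C_c^\infty(\Omega_T)$ with $\int f\varphi\ne0$. Suppose that the energy solution $z$ of (2.1) belongs to $L^r(0,T;V)$ for some $r>1+k^{-2}$. Then $z\in\mathcal X_r$ and $\varphi\in\mathcal X_{r'}$. Integration by parts, justified by mollifying in time, gives $\int f\varphi=0$. This contradiction proves (ii), and shows that $\partial_t+A$ is not surjective for such $r$.

It remains to exclude the two endpoints. By Theorem 3.1, $\partial_t+\mathcal J$ is an isomorphism for every $r\in(1,\infty)$, since $k$ may be taken arbitrarily small for this operator. So $(\partial_t+A)(\partial_t+\mathcal J)^{-1}$ is bounded on all the spaces $L^r(0,T;V')$. Šneĭberg's theorem [21] states that, for an operator bounded on a complex interpolation scale, the interior parameters at which it is invertible form an open set. Hence neither endpoint is admissible. Corollary 3.2 completes the proof. $\square$

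*Proof of Theorem 4.2.* As $\Lambda/\lambda\to\infty$ we have $k\to1$ and $1/K\to0$. Therefore Theorem 4.1(ii) excludes $p<2$, and Theorem 4.1(i) excludes $1/r+1/p>1$. For $n\ge2$, Theorem 3.3(ii) excludes $r<2$. If $r,p\ge2$, uniqueness follows from Lions's theorem.

It remains to prove uniqueness for $n=1$, $p\ge2$, and $r=p'$. We may take $\Omega=(0,1)$. We use a maximum principle of Aleksandrov type in mixed norms, in the spirit of Nazarov [16], and prove it by the method of Tso [22].

Let $v$ be smooth on $\bar\Omega_T$ and vanish for $t=0$ and for $x=0,1$. Put $f=v_t-av_{xx}$. We claim that
$$\max|v|\le C\|f\|_{L^{p'}(0,T;L^p(\Omega))}. \tag{7.3}$$
We may suppose that $m=\max v=\max|v|>0$. Let $E$ be the set of points of $(0,1)\times(0,T]$ at which $v_t\ge0$, $|v_x|\le m/4$, and the tangent line of $v(\cdot,t)$ lies above its graph. On $E$ we have $v_{xx}\le0$, so
$$v_t+\lambda|v_{xx}|\le f\quad\text{on }E.$$

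If $|\xi|<m/4$ and $m/4<h<3m/4$, the function $h+\xi x$ takes values in $(0,m)$. The first point at which $v$ touches it belongs to $E$. Hence the map $(v_x,\ v-xv_x)$, whose Jacobian is $v_tv_{xx}$, sends $E$ onto a set of area at least $m^2/4$.

On each time section $E_t$ the function $v_x$ is nonincreasing. By the area formula, $\int_{E_t}|v_{xx}|\,dx\le m/2$. We interpolate $L^{p'}$ between $L^1$ and $L^p$, which is possible because $p\ge2$. This gives
$$\frac{m^2}4\le\int_Ev_t|v_{xx}|\le\int_0^T\|f(t)\|_{L^p}\|v_{xx}(t)\|_{L^{p'}(E_t)}\,dt\le Cm^{2-p'}\int_0^T\|f(t)\|_{L^p}^{p'}\,dt,$$
and (7.3) follows.

Now let $y\in L^{p'}(0,T;W^{1,p}(\Omega))$ be a null solution, and put $v=\int_0^tay_x\,ds$. Definition 2.1 gives $\int_{\Omega_T}(y\psi+v\psi_x)=0$ for all $\psi\in C^\infty(\bar\Omega_T)$. Thus $v_x=y$, $v=0$ for $x=0,1$, and
$$v_t=av_{xx},\qquad v_t,\ v_{xx}\in L^{p'}(0,T;L^p(\Omega)).$$
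Extend $v$ as an odd $2$-periodic function of $x$, and by zero for $t<0$. Mollify with a kernel that is even in $x$ and supported in $t>0$. The mollified functions satisfy the hypotheses of (7.3), and their right-hand sides tend to zero in $L^{p'}(0,T;L^p(\Omega))$. Hence $v=0$, and so $y=0$. $\square$

## REFERENCES

[1] K. ASTALA, *Area distortion of quasiconformal mappings*, Acta Math., 173 (1994), pp. 37–60.

[2] K. ASTALA, D. FARACO, AND L. SZÉKELYHIDI, JR., *Convex integration and the $L^p$ theory of elliptic equations*, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5), 7 (2008), pp. 1–50.

[3] S. BECHTEL, C. MOONEY, AND M. VERAAR, *Counterexamples to maximal regularity for operators in divergence form*, Arch. Math. (Basel), 123 (2024), pp. 199–209.

[4] L. BOCCARDO AND T. GALLOUËT, *Non-linear elliptic and parabolic equations involving measure data*, J. Funct. Anal., 87 (1989), pp. 149–169.

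[5] E. CASAS, *Pontryagin's principle for state-constrained boundary control problems of semilinear parabolic equations*, SIAM J. Control Optim., 35 (1997), pp. 1297–1327.

[6] A. CHESKIDOV AND X. LUO, *Sharp nonuniqueness for the Navier–Stokes equations*, Invent. Math., 229 (2022), pp. 987–1054.

[7] R. COIFMAN AND R. ROCHBERG, *Another characterization of BMO*, Proc. Amer. Math. Soc., 79 (1980), pp. 249–254.

[8] K. DISSER, A. F. M. TER ELST, AND J. REHBERG, *On maximal parabolic regularity for non-autonomous parabolic operators*, J. Differential Equations, 262 (2017), pp. 2039–2072.

[9] D. FARACO, *Milton's conjecture on the regularity of solutions to isotropic equations*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 20 (2003), pp. 889–909.

[10] N. V. KRYLOV, *On parabolic equations in one space dimension*, Comm. Partial Differential Equations, 41 (2016), pp. 644–664.

[11] F. LEONETTI AND V. NESI, *Quasiconformal solutions to certain first order systems and the proof of a conjecture of G. W. Milton*, J. Math. Pures Appl., 76 (1997), pp. 109–124.

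[12] J.-L. LIONS, *Équations Différentielles Opérationnelles et Problèmes aux Limites*, Springer-Verlag, Berlin, 1961.

[13] T. MOERSCHELL AND M. SORELLA, *Non-uniqueness of parabolic solutions for advection-diffusion equation*, preprint, arXiv:2410.03308, 2024.

[14] C. MOONEY, *Singularities of complex-valued solutions to linear parabolic equations*, arXiv:1805.02419, 2018.

[15] S. MÜLLER, M. O. RIEGER, AND V. ŠVERÁK, *Parabolic systems with nowhere smooth solutions*, Arch. Ration. Mech. Anal., 177 (2005), pp. 1–20.

[16] A. I. NAZAROV, *Interpolation of linear spaces and maximum estimates for solutions to parabolic equations*, in Partial Differential Equations, Akad. Nauk SSSR, Sibirsk. Otdel., Novosibirsk, 1987, pp. 50–72 (in Russian).

[17] S. PETERMICHL AND A. VOLBERG, *Heating of the Ahlfors–Beurling operator: Weakly quasiregular maps on the plane are quasiregular*, Duke Math. J., 112 (2002), pp. 281–305.

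[18] A. PRIGNET, *Remarks on existence and uniqueness of solutions of elliptic problems with right-hand side measures*, Rend. Mat. Appl. (7), 15 (1995), pp. 321–337.

[19] E. SAWYER, *Weighted inequalities for the one-sided Hardy–Littlewood maximal functions*, Trans. Amer. Math. Soc., 297 (1986), pp. 53–61.

[20] J. SERRIN, *Pathological solutions of elliptic differential equations*, Ann. Scuola Norm. Sup. Pisa, 18 (1964), pp. 385–387.

[21] I. JA. ŠNEĬBERG, *Spectral properties of linear operators in interpolation families of Banach spaces*, Mat. Issled., 9 (1974), pp. 214–229 (in Russian).

[22] K. TSO, *On an Aleksandrov–Bakel'man type maximum principle for second-order parabolic equations*, Comm. Partial Differential Equations, 10 (1985), pp. 543–553.
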